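# A UNIVERSAL SELF-SIMILAR REGIME OF NEWTON'S METHOD FOR HAMMERSTEIN OPERATORS WITH UNBOUNDED SECOND DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact decay of the errors $e_n$ of Newton's method for Hammerstein equations with a $C^3$ nonlinearity $H$ and the Green kernel of a smooth bounded domain in $\mathbb R^N$. For $N\le5$, at a stable solution where $H''>0$, every convergent, non-terminating Newton sequence is asymptotically described by the scalar sequence of a quadratic polynomial. For $N\ge7$ the second derivative is unbounded in the energy norm, and another regime appears. Near every simple solution where $H''\not\equiv0$, there is an open set of starting points whose errors collapse self-similarly onto a point, with $\|e_{n+1}\|\sim C\|e_n\|^2\,|\log\|e_n\||^{-\kappa}$ in the max-norm. The limit profile and the exponent $\kappa\in(0,1)$ depend only on $N$. This regime occurs for Bratu's equation in a ball, with small parameter and starting point zero. It also occurs for the Euler–Schröder methods of every order $q>(N+2)/(N-2)$ when $N\ge3$.

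*Keywords:* Newton's method, majorizing sequence, asymptotic error constant, Hammerstein's integral equation, renormalization.

*AMS classification:* 65J15, 45G10, 47H30, 35J61.

## §1. Introduction

Let $x^*$ be a solution of an equation
$$F(x)=0 \tag{1}$$
in a Banach space. We are interested in the errors $e_n=x^*-x_n$ of Newton's method,
$$x_{n+1}=x_n-[F'(x_n)]^{-1}F(x_n),\quad n=0,1,2,\ldots \tag{2}$$

When $F''$ is bounded and $x_0$ is good enough, Kantorovich [9] proves that $\|e_n\|\le t^*-t_n$, where $t^*$ is the limit of the majorizing sequence
$$t_{n+1}=t_n-f(t_n)/f'(t_n) \tag{3}$$
and $f$ is a quadratic polynomial. Ezquerro, González and Hernández [5] admit an unbounded second derivative: they assume $\|F''(x)\|\le\omega(\|x\|)$, with $\omega$ continuous and non-decreasing, and take $f''=\omega$. Their model problem is the Hammerstein equation
$$x(s)=u(s)+\int_D G(s,t)H(x(t))\,dt,\quad s\in\overline D, \tag{4}$$
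on an interval $D$. Here $D\subset\mathbb R^N$ is any smooth bounded domain, and $G$ denotes both the Dirichlet Green function of $-\Delta$ and its integral operator. Thus $F(x)=x-u-G(H(x))$ on $C(\overline D)$.

Bounds of this kind are optimal for the whole class of operators that they cover [7], but they do not say how the errors of a given equation decay. In particular, we may ask whether one scalar sequence can describe them:

> A sequence $\{t_n\}$ increasing to $t^*$ is *asymptotically exact* for $\{x_n\}$ if $\|e_n\|/(t^*-t_n)\to1$.

At a simple zero of a scalar equation, the quotient $\|e_{n+1}\|/\|e_n\|^2$ has a limit. In finite dimension it stays between two positive constants if $F''(x^*)(v,v)\ne0$ for all $v\ne0$ [12], but the directions of the errors follow a quadratic projective map, whose dynamics can be complicated [8]. For (4) even the lower bound is unavailable, because $G$ is compact.

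We show that the answer depends on the second derivative $F''(x^*)(v,w)=-G(H''(x^*)vw)$ regarded on the energy space $H_0^1(D)$. By Sobolev's theorem, unless it vanishes, it is compact for $N\le5$, bounded for $N=6$ and unbounded for $N\ge7$.

In Section 2 we take a stable solution with $H''(x^*)>0$. For $N\le5$ we prove that every non-terminating Newton sequence converging to it satisfies $e_n=\rho^{2^n}(\varphi+o(1))$, where $0<\rho<1$ and $\varphi$ solves the Lane–Emden problem
$$-\Delta\varphi-H'(x^*)\varphi=\tfrac12H''(x^*)\varphi^2,\quad\varphi>0\ \text{ in }D,\qquad\varphi=0\ \text{ on }\partial D. \tag{5}$$
A quadratic polynomial then provides an asymptotically exact sequence.

Our main result concerns the unbounded case, and we prove it for the Euler–Schröder methods [14]. For $x_n$ near a simple solution $x^*$, let $\xi$ be the curve near $x^*$ defined by $F(\xi(\tau))=(1-\tau)F(x_n)$, $0\le\tau\le1$. The method of order $q\ge2$ is
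$$x_{n+1}=\sum_{j=0}^{q-1}\xi^{(j)}(0)/j!. \tag{6}$$
It is Newton's method for $q=2$ and Chebyshev's for $q=3$. Suppose that
$$N\ge3,\qquad q>\frac{N+2}{N-2}. \tag{7}$$
This means $N\ge7$ for Newton's method, $N\ge5$ for Chebyshev's, and $q\ge6$ in three dimensions. In Section 3 we prove that exactly one number $\sigma>0$ and one positive radial function $U$ satisfy
$$-\Delta U(y)=U(\sigma y)^q\ \text{ in }\mathbb R^N,\qquad U(0)=1,\qquad U(y)=O(|y|^{2-N}), \tag{8}$$
and that $1/q<\sigma^2<1$. In Section 4 we take any simple solution with $H^{(q)}(x^*)\not\equiv0$. For an open set of starting points accumulating at $x^*$, the errors assume the shape of $U$, their width shrinks by the factor $\sigma$ at each step, and
$$\|e_{n+1}\|\sim C\,\frac{\|e_n\|^q}{\big|\log\|e_n\|\big|^{\kappa}},\qquad\kappa=\frac{2\log(1/\sigma)}{\log q}\in(0,1). \tag{9}$$
The constant $C>0$ depends on the sequence, but $U$, $\sigma$ and $\kappa$ depend only on $N$ and $q$. In Section 5 we show that (9) holds for Bratu's equation in a ball, with small parameter and $x_0=0$. We do not claim (9) for every starting point, and we do not determine the profile of the Newton errors when $N=6$.

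Up to normalization, the leading part of the error recursion is Petviashvili's iteration. The monotonicity in Lemma 1 is adapted from what is known for that iteration [11] and for the nonlinear power method [2], and our use of the Łojasiewicz inequality follows [1]. We know of no earlier treatment of (8) or (9). In proving them we borrow three general ideas: preservation of monotone ratios [10], comparison with translates of a travelling front [6], and renormalization as used for blow-up problems [3].

Throughout, $\|\cdot\|$ is the max-norm and $C$ is a positive constant that may change from line to line. We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a\asymp b$ if $a/b$ lies between two positive constants.

## §2. Newton's method at a stable solution

For a solution $x^*$ of (4), we put
$$c=H'(x^*),\qquad L=-\Delta-c,\qquad W=H^{(q)}(x^*)/q!,$$
where $L$ carries Dirichlet conditions. We use the following conditions.

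$(C_1)$ The function $u$ is Lipschitz, $H$ is of class $C^{q+1}$ on an open interval containing the range of $x^*$, and $x^*$ is simple, that is, $F'(x^*)$ is invertible.

$(C_2)$ $W\not\equiv0$.

$(C_3)$ $q=2$, $W>0$ on $\overline D$, and $x^*$ is stable, that is, the first eigenvalue of $L$ is positive.

In this section we suppose $(C_1)$ and $(C_3)$, and $\{x_n\}$ is any Newton sequence that converges to $x^*$ with $x_n\neq x^*$ for all $n$. We write $\varepsilon_n=\|e_n\|$. By Taylor's formula, for large $n$,
$$-\Delta e_{n+1}-c_ne_{n+1}=W_ne_n^2,\qquad e_{n+1}|_{\partial D}=0, \tag{10}$$
where $c_n=H'(x_n)$ and $W_n=\int_0^1(1-\tau)H''(x_n+\tau e_n)\,d\tau$. We have $\|c_n-c\|+\|W_n-W\|\le C\varepsilon_n$ and $\varepsilon_{n+1}\le C\varepsilon_n^2$.

We give $H_0^1(D)$ the equivalent norm $\|v\|_L^2=\int_D(|\nabla v|^2-cv^2)$ and define
$$v_n=\frac{e_n}{\|e_n\|_L},\qquad Q_n=\frac{\|e_{n+1}\|_L}{\|e_n\|_L^2},\qquad J_n=\int_DWv_n^3,\qquad d_n=\|v_{n+1}-v_n\|_L.$$

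**Lemma 1.** *For large $n$ we have $v_n>0$ in $D$ and*
$$\|Q_nv_{n+1}-L^{-1}(Wv_n^2)\|_L\le C\varepsilon_nQ_n, \tag{11}$$
$$J_{n+1}-J_n\ge Q_n(d_n^2-C\varepsilon_n^2). \tag{12}$$
*The sequences $\{Q_n\}$ and $\{J_n\}$ have a common limit $Q\in(0,\infty]$. If $Q<\infty$, then $d_n\to0$.*

*Proof.* Positivity follows from (10) and the maximum principle, since $-\Delta-c_n$ is coercive and $W_n>0$ for large $n$. Equation (10) also gives
$$Q_nLv_{n+1}=W_nv_n^2+Q_n(c_n-c)v_{n+1},$$
so the dual norm of $W_nv_n^2$ is at most $CQ_n$. The dual norm of a function is at most that of any function dominating its absolute value, because $\|\,|v|\,\|_L=\|v\|_L$. As $|W_n-W|\le C\varepsilon_nW_n$, we obtain (11).

Testing (11) with $v_n$ gives $J_n\le(1+C\varepsilon_n)Q_n$. Testing it with $v_{n+1}$ and using Hölder's inequality gives $(1-C\varepsilon_n)Q_n\le J_n^{2/3}J_{n+1}^{1/3}$. Therefore $Q_n\le(1+C\varepsilon_n)J_{n+1}$. Since $\sum\varepsilon_n<\infty$, the common limit exists and is positive.

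Finally, by the convexity of the cube on $[0,\infty)$ and (11),
$$J_{n+1}-J_n\ge3\int_DWv_n^2(v_{n+1}-v_n)\ge3Q_n\big(\tfrac12d_n^2-C\varepsilon_nd_n\big).$$
This implies (12) and the last assertion. □

We need the Łojasiewicz–Simon inequality in the following form [4]:

> Let $\Psi$ be a real analytic function on a Hilbert space and $v$ a critical point at which the Hessian is a Fredholm operator. Then there are $\theta\in[1/2,1)$ and $C$ such that $|\Psi(w)-\Psi(v)|^\theta\le C\|\nabla\Psi(w)\|$ for $w$ near $v$.

**Theorem 2.** *Suppose $(C_1)$ and $(C_3)$, and let $\{x_n\}$ be a Newton sequence converging to $x^*$ with $x_n\ne x^*$ for all $n$. Then:*

*a) If $N\le6$, the quotient $\|e_{n+1}\|_L/\|e_n\|_L^2$ has a finite positive limit.*

*b) If $N\le5$, there are $\rho\in(0,1)$ and a solution $\varphi$ of (5) such that $\rho^{-2^n}e_n\to\varphi$ in $C(\overline D)$ and in $H_0^1(D)$. In particular, $\|e_{n+1}\|/\|e_n\|^2\to1/\|\varphi\|$, and sequence (3) is asymptotically exact for a suitable quadratic polynomial $f$.*

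*c) In any dimension, if (5) has no bounded solution, then $\|e_{n+1}\|/\|e_n\|^2\to0$.*

*Proof.* For $N\le6$, Sobolev's inequality bounds $J_n$, which proves a).

For $N\le5$, the embedding of $H^1_0$ in $L^3$ is compact. By (11), $\{v_n\}$ is precompact in $H_0^1$, and its limit points satisfy $Qv=L^{-1}(Wv^2)$. They are therefore critical points of the polynomial
$$\Psi(v)=\int_DWv^3-\tfrac32Q\|v\|_L^2,$$
whose Hessian is $-3Q$ times the identity plus a compact operator. From (11) we get $|Q_n-J_n|\le C(d_n+\varepsilon_n)$, and then $\|\nabla\Psi(v_n)\|_L\le C(d_n+\varepsilon_n+|J_n-Q|)$.

We cover the set of limit points by finitely many neighbourhoods in which the Łojasiewicz–Simon inequality holds, and take the largest exponent $\theta$. As $\theta<1$, the term $|J_n-Q|$ can be absorbed, so that
$$|J_n-Q|^\theta\le C(d_n+\varepsilon_n)$$
for large $n$. Let $h_n=Q-J_n+K\sum_{k\ge n}\varepsilon_k^2$, with $K$ large. By (12), $h_n-h_{n+1}\ge(d_n+\varepsilon_n)^2/C$, so $h_n$ decreases to zero. Moreover $h_n^\theta\le C(d_n+\varepsilon_n)$, since $2\theta\ge1$. Hence
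$$h_n^{1-\theta}-h_{n+1}^{1-\theta}\ge(1-\theta)h_n^{-\theta}(h_n-h_{n+1})\ge d_n/C.$$
Thus $\sum d_n<\infty$ and $v_n\to v$ in $H^1_0$.

If $\{v_n\}$ converges in $L^r$, with $3\le r<\infty$, then it converges in $W^{2,r/2}$ by (10). This gives convergence in $C(\overline D)$ if $r>N$, and otherwise in $L^{r'}$ whenever $1/r'>2/r-2/N$. Since $2/N-1/r\ge1/15$, finitely many steps give uniform convergence.

The function $\varphi=v/Q$ solves (5). With $a_n=Q\|e_n\|_L$, we have $e_n/a_n\to\varphi$ and $a_{n+1}/a_n^2\to1$. Hence $\log\rho=\lim2^{-n}\log a_n$ exists, and
$$2^n\log\rho-\log a_n=\sum_{k\ge0}2^{-k-1}\log(a_{n+k+1}/a_{n+k}^2)\to0.$$
As $a_n\to0$, we have $\rho<1$. For $f(t)=(t-t^*)(t-t^{**})$ and $t_0=0$, with $t^*/t^{**}=\rho$ and $t^{**}-t^*=\|\varphi\|$, sequence (3) satisfies $t^*-t_n=\|\varphi\|\rho^{2^n}/(1-\rho^{2^n})$. This proves b).

For c), suppose that $\varepsilon_{n+1}\ge\varepsilon_n^2/C$ along a subsequence. By (10), the functions $e_{n+1}/\varepsilon_{n+1}$ have bounded Laplacians along it. So a further subsequence of $\{v_{n+1}\}$ converges in $C^1(\overline D)$ to some $v\ne0$. Then $Q=\lim J_n<\infty$ and $d_n\to0$, and (11) shows that $v/Q$ is a bounded solution of (5). □

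## §3. The universal profile

In this section and the next one we suppose (7). We put
$$m=\frac{N-2}2,\qquad\nu=\frac1q,\qquad\gamma=N-2-\nu,\qquad\langle y\rangle=1+|y|.$$
Then $qm>m+2$, $q\gamma>N+1$, $(q-1)\gamma>3$ and $\gamma\ge\nu$. Let $E$ be the Banach space of measurable functions on $\mathbb R^N$ with finite norm $\|v\|_E=\operatorname{ess\,sup}\langle y\rangle^\gamma|v(y)|$.

Let $\mathcal I=(-\Delta)^{-1}$ be the Newtonian potential. We use the standard bound $\mathcal I(\langle y\rangle^{-\gamma-2})\le C\langle y\rangle^{-\gamma}$ and, for $|g|\le\langle y\rangle^{-q\gamma}$, the estimates
$$|\mathcal Ig|+\langle y\rangle|\nabla\mathcal Ig|\le C\langle y\rangle^{2-N},\qquad\mathcal Ig=c_N|y|^{2-N}\int g+O(|y|^{1-N})\quad(|y|\to\infty). \tag{13}$$
If $g$ is radial, $r=|y|$ and $V=\mathcal Ig$, then
$$(N-2)V=V_1+V_2,\qquad V_1=-rV'=r^{2-N}\int_0^rg(t)t^{N-1}dt,\qquad V_2=\int_r^\infty g(t)t\,dt. \tag{14}$$

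We write $Tv=\mathcal I(v^q)$. For a continuous radial function $v\ge0$ in $E$ with $v(0)=1$, we define
$$(\mathcal Rv)(y)=\sigma(v)^{-2}\,(Tv)(\sigma(v)y),\qquad\sigma(v)=\sqrt{Tv(0)}.$$
The positive radial solutions of (8) are exactly the fixed points of $\mathcal R$, with $\sigma=\sigma(U)$.

We also regard radial functions as functions of $z=r^2$. A prime denotes $d/dr$ and a dot denotes $d/dz$. If $v>0$ and $\dot v<0$, we put $R_v=-v/\dot v$. Bounds on $\dot R_v$ are unaffected by dilating $v$ or multiplying it by a constant, and $R_{v^q}=R_v/q$. The first lemma provides an invariant class of profiles.

**Lemma 3.** *Let $0<Z\le\infty$. Let $g\in C^1[0,Z)$ satisfy $g>0$ and $\dot g<0$, with $R_g$ locally Lipschitz and $\dot R_g\le1/(m+2)$. Put*
$$w(z)=\frac14\int_0^1g(tz)t^m\,dt,\qquad V(z)=\int_z^Zw,$$
*so that $-\Delta V=g$ for $|y|^2<Z$. Then:*

*a) $(m+1)R_w\ge(m+2)R_g$, with equality at $z=0$.*

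*b) $R_V\le\frac{m+1}mR_w$ and $\dot R_V\le1/m$.*

*c) If $Z=\infty$ and $\dot R_g\ge0$, then $R_V\ge R_w$ and $\dot R_V\ge0$.*

*Proof.* We have $z\dot w+(m+1)w=g/4$ and $z\ddot w+(m+2)\dot w=\dot g/4$. The function $Y=(m+1)R_w-(m+2)R_g$ vanishes at $0$. Since $\dot R_w=w\ddot w/\dot w^2-1$, the two equations give
$$z\big((m+1)\dot R_w-1\big)=-\frac{\dot g}{4\dot w}\,Y.$$
Wherever $Y<0$, it follows that $(m+1)\dot R_w>1\ge(m+2)\dot R_g$, so that $Y$ is increasing there. Hence $Y\ge0$, which is a).

The same identity now gives $\dot R_w\le1/(m+1)$, and therefore
$$w(z+t)\le w(z)\Big(1+\frac t{(m+1)R_w(z)}\Big)^{-m-1}.$$
Integrating in $t$ yields $R_V=V/w\le\frac{m+1}mR_w$. As $\dot R_V=R_V/R_w-1$, b) follows.

In case c), $g$ is log-convex in $z$. So is $w$, as an integral of log-convex functions. Then $w(z+t)\ge w(z)e^{-t/R_w(z)}$, which gives $R_V\ge R_w$. □

**Lemma 4.** *Problem (8) has a smooth positive radial solution $U$ with $0\le\dot R_U\le1/m$ and*
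$$\frac{N+2}{qN}\le\sigma^2\le\frac{N+2}{q(N-2)}<1. \tag{15}$$

*Proof.* Let $\mathcal C$ be the set of non-decreasing functions $R$ on $[0,\infty)$ with $R(0)=2N$ and Lipschitz constant at most $1/m$. It is convex, and compact for locally uniform convergence. To $R\in\mathcal C$ we associate
$$v(z)=\exp\Big(-\int_0^z\frac{dt}{R(t)}\Big)\le\Big(1+\frac z{2Nm}\Big)^{-m}.$$
Since $qm>m+2$, Lemma 3 applies to $g=v^q$, with $V=Tv$. We have $w(0)=1/(2N)$, so $R_V(0)=2N\sigma(v)^2$. It follows that $R_{\mathcal Rv}\in\mathcal C$. The map $R\mapsto R_{\mathcal Rv}$ is continuous by dominated convergence, and the Schauder–Tychonoff theorem gives a fixed point.

Inequalities (15) follow from $R_w(0)=\frac{m+2}{m+1}\cdot\frac{2N}q$ and $R_w\le R_V\le\frac{m+1}mR_w$. Smoothness follows from (8). □

We fix this solution. By (8) and (14), we have $U\asymp\langle y\rangle^{2-N}$, $-U'\asymp r\langle y\rangle^{-N}$ and $\nabla^2U=O(\langle y\rangle^{-N})$. The function $p=-rU'/U=2z/R_U$ takes values in $(0,2m)$ for $r>0$, and
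$$rp'/p=2-p\dot R_U\ge2-p/m>0. \tag{16}$$

Next we prove a rigidity property, which contains the uniqueness of $U$.

**Lemma 5.** *Let $\mathcal K\subset E$ be a non-empty compact set of continuous radial functions $v\ge0$ with $v(0)=1$. If $\mathcal R(\mathcal K)=\mathcal K$, then $\mathcal K=\{U\}$. In particular, $(\sigma,U)$ is the only positive radial solution of (8).*

*Proof.* For a potential $V$ of a positive radial function, put $\Xi_V=V_1/V_2$. By (14), $\Xi_V=p_V/(2m-p_V)$, where $p_V=-rV'/V$. We have
$$2\le r\,\Xi_U'/\Xi_U\le2+r^2U(\sigma r)^q/U_2\le C,$$
by (16) and (14), respectively. Hence $\log\Xi_U$ is an increasing bi-Lipschitz function of $\log r$. We define $\vartheta_V$ and $d(V)$ by
$$\Xi_V(r)=\Xi_U\big(re^{\vartheta_V(r)}\big),\qquad d(V)=\sup\vartheta_V-\inf\vartheta_V.$$
The number $d(V)$ is unchanged when $V$ is dilated or multiplied by a constant. It vanishes exactly when $V$ is a multiple of a dilate of $U$.

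For positive radial $v$ and $\tilde v$, let $k=(v/\tilde v)^q$. Then (14) gives
$$\frac{\Xi_{Tv}(r)}{\Xi_{T\tilde v}(r)}=\frac{\text{mean of }k\text{ on }(0,r)\text{ for the measure }\tilde v^qt^{N-1}dt}{\text{mean of }k\text{ on }(r,\infty)\text{ for the measure }\tilde v^qt\,dt}. \tag{17}$$
By (13), the map $v\mapsto Tv/U$ is continuous from $\mathcal K$ into the positive functions in $C[0,\infty]$. By (17), $v\mapsto d(\mathcal R^2v)$ is then finite and continuous on $\mathcal K$. Since $\mathcal R^2(\mathcal K)=\mathcal K$, the function $d$ attains its maximum on $\mathcal K$, say at $\mathcal Rv$ with $v\in\mathcal K$.

Suppose that $d(v)>0$. Let $b=\exp\sup\vartheta_v$ and $\tilde v=U(b\,\cdot)$. Then $p_v\le p_{\tilde v}$, so $k$ is non-decreasing. It is also non-constant, positive and continuous on $[0,\infty]$. Quotient (17) is therefore continuous and less than one on the whole of $[0,\infty]$. Since $\Xi_{T\tilde v}(r)=\Xi_U(br/\sigma)$, we obtain
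$$\sup\vartheta_{Tv}<\sup\vartheta_v-\log\sigma.$$
In the same way, $\inf\vartheta_{Tv}\ge\inf\vartheta_v-\log\sigma$. Thus $d(\mathcal Rv)<d(v)$, which contradicts maximality.

Consequently $d(v)=0$, so $\mathcal Rv=U$ and the maximum of $d$ is zero. Every element of $\mathcal K$ is then a dilate of $U$, and $\mathcal K=\mathcal R(\mathcal K)=\{U\}$. □

We now study the stability of $U$ under perturbations that need not be radial. The linearized operator is
$$(A\phi)(y)=q\sigma^{-2}\,\mathcal I(U^{q-1}\phi)(\sigma y),\qquad\text{so that}\qquad-\Delta(A\phi)(y)=q(U^{q-1}\phi)(\sigma y).$$
It is compact on $E$ by (13), since $\gamma<N-2$. From (8) we obtain
$$AU=qU,\qquad A(y\cdot\nabla U)=y\cdot\nabla U-2U,\qquad A(\partial_iU)=\sigma^{-1}\partial_iU.$$
So the space $E_0$ spanned by $U$, $y\cdot\nabla U$ and $\partial_1U,\ldots,\partial_NU$ is invariant. It corresponds to changes of height, width and position. All other perturbations decay.

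**Lemma 6.** *The operator induced by $A$ on $E/E_0$ has spectral radius less than one.*

*Proof.* We complexify. By compactness, it suffices to prove that $A\phi-\mu\phi\in E_0$ and $|\mu|\ge1$ imply $\phi\in E_0$. Such a function $\phi$ is smooth, and (13) gives
$$\phi=O(r^{2-N}),\qquad\nabla\phi=O(r^{1-N}),\qquad\Delta\phi=O(r^{-q(N-2)}).$$
Let $\psi(r)$ be the coefficient of $\phi$ along a spherical harmonic of degree $l$. It is $r^l$ times a smooth even function. We write
$$g(r)=U(\sigma r)^q,\qquad\Delta_l\psi=\psi''+\frac{N-1}r\psi'-\frac{l(l+N-2)}{r^2}\psi.$$

Firstly, let $l=0$. The function $\eta=\psi/U$ is continuous on $[0,\infty]$ by (13). Let $\mathcal D\eta(r)$ be the mean of $\eta(\sigma t)$ on $(r,\infty)$ for $g(t)t\,dt$, minus its mean on $(0,r)$ for $g(t)t^{N-1}dt$. The operator $\mathcal D$ acts on $C[0,\infty]$. It sends real, non-decreasing, non-constant functions to functions that are positive on all of $[0,\infty]$. Since $-\Delta(A\psi)=qg\,\eta(\sigma\,\cdot)$, formula (14) gives
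$$r\Big(\frac{A\psi}U\Big)'=\frac{q\,U_1U_2}{(N-2)U^2}\,\mathcal D\eta.$$
The same formula holds for $pU$, which satisfies $A(pU)=(p+2)U$. Dividing one by the other, we find that $\zeta=\eta'/p'$ satisfies
$$\mu\zeta+\text{const}=\mathcal D\eta/\mathcal Dp.$$
In particular, $\zeta$ is continuous on $[0,\infty]$.

Let $|\epsilon|=1$. If $\operatorname{Re}(\epsilon\zeta)$ is constant, so is $\operatorname{Re}(\epsilon\mathcal D\eta/\mathcal Dp)$. Otherwise, let $K$ be its maximum. Then $Kp-\operatorname{Re}(\epsilon\eta)$ is non-decreasing and non-constant, so $\operatorname{Re}(\epsilon\mathcal D\eta/\mathcal Dp)<K$ on $[0,\infty]$. Thus, unless $\zeta$ is constant, the range of $\mu\zeta$ has smaller diameter than the range of $\zeta$. As $|\mu|\ge1$, $\zeta$ is constant, and $\psi$ is a combination of $U$ and $rU'$.

Secondly, let $l=1$. Put $h=-U'$ and $k=-\Delta_1h=-g'>0$. For $\eta=\psi/h$, the equation for $\phi$ becomes
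$$\mu\Big(\eta-\frac hk\eta''-B\eta'\Big)+\text{const}=\frac1\sigma\eta(\sigma r),\qquad B=\frac{2g-(N-1)h/r}{k}.$$
Hence $\zeta=\eta'$ satisfies
$$(1-B')\zeta-\Big(B+\big(\tfrac hk\big)'\Big)\zeta'-\frac hk\zeta''=\frac1\mu\zeta(\sigma r). \tag{18}$$

We claim that $B'<0$ for $r>0$. We apply Lemma 3 to $g$, with $V=U$, and put
$$P=-\frac{rg'}g=\frac{2z}{R_g},\qquad a=\frac{rg}h=N-\frac{2z}{R_w},\qquad\beta=-\frac{ra'}a=P+a-N,\qquad\chi=1-\frac{rP'}P=P\dot R_g-1.$$
Then $0<a<N$, and Lemma 3 a) says that $\beta\ge2(N-a)/N$. Since $P<2qm$ and $0\le\dot R_g\le1/(qm)$, we have $|\chi|\le1$, and $\chi>0$ implies $P>qm>(N+2)/2$. From $B=\frac rP\big(2-\frac{N-1}a\big)$ we obtain
$$aP\,B'=\chi\,(2a-N+1)-(N-1)\beta.$$
The right-hand side is negative in each of the three possible cases:

- If $2a\le N-1$, then $\beta>1$ and the first term is at most $N-1$.
- If $2a>N-1$ and $\chi\le0$, the first term is not positive and $\beta>0$.
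- If $2a>N-1$ and $\chi>0$, then $(N-1)\beta\ge2\beta>2a-N+2$.

This proves the claim.

We have $\zeta(0)=0$, since $\eta$ is even. The Wronskian $r^{N-1}h^2\zeta=r^{N-1}(h\psi'-h'\psi)$ tends to zero at infinity, and its derivative $r^{N-1}(h\Delta_1\psi-\psi\Delta_1h)$ is $O(r^{-q(N-2)})$. Therefore $\zeta=O(r^{N-q(N-2)})\to0$. If $\zeta\not\equiv0$, we may normalize it so that $\zeta(r_0)=\max|\zeta|=1$ for some $r_0>0$. At $r_0$, the real part of the left-hand side of (18) is at least $1-B'(r_0)>1$, while the right-hand side has modulus at most one. So $\zeta\equiv0$, and $\psi$ is a multiple of $U'$.

Finally, let $l\ge2$. Now $-\mu\Delta_l\psi=q(U^{q-1}\psi)(\sigma r)$. Put $h=-rU'$. As $g$ decreases, (14) gives $h\ge r^2g/N$, so that
$$-\Delta_lh=-rg'-2g+l(l+N-2)\frac h{r^2}\ge-rg'=q(U^{q-1}h)(\sigma r).$$
The quotient $\psi/h$ is continuous on $[0,\infty)$. It tends to zero at infinity, because the leading term in (13) is radial. If $\psi\not\equiv0$, we normalize it so that $(\psi/h)(r_0)=\max|\psi/h|=1$ for some $r_0\ge0$. Then $\Phi=h-\operatorname{Re}\psi$ satisfies $\Phi\ge0$ and $-\Delta_l\Phi\ge0$.

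If $r_0>0$, the strong maximum principle gives $\Phi\equiv0$. If $r_0=0$, then $l=2$, and $\Phi/r^2$ is a non-negative radial superharmonic function on $\mathbb R^{N+4}$ that vanishes at the origin, so again $\Phi\equiv0$. This contradicts $\psi/h\to0$. Hence $\psi\equiv0$ for $l\ge2$, and $\phi\in E_0$. □

## §4. Self-similar convergence

We return to equation (4) and method (6), under $(C_1)$, $(C_2)$ and (7). Functions on $\overline D$ are extended by zero to $\mathbb R^N$.

> A sequence $\{x_n\}$ converging to $x^*$ *collapses self-similarly* if there are $s^*\in D$ with $W(s^*)\ne0$, a number $\ell>0$, numbers $\alpha_n\ne0$ and functions $\phi_n\to0$ in $E$ such that
> $$e_n(s)=\alpha_n\,(U+\phi_n)\Big(\frac{s-s^*}{\ell\sigma^n}\Big),\qquad\alpha_{n+1}\sim W(s^*)\,\ell^2\sigma^{2n+2}\alpha_n^q. \tag{19}$$

We first record the error formula of (6). Let $e=x^*-x$ be the current error, $e_+$ the next one, and $\Gamma_\tau=[F'(\xi(\tau))]^{-1}G$. We have $\|\xi(\tau)-x^*\|\le C\|e\|$. Differentiating the equation of $\xi$ gives
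$$\xi'=e+\Gamma_\tau\big(H'(\xi)e-H(x^*)+H(x)\big),\qquad\xi^{(j)}=\Gamma_\tau\big(H^{(j)}(\xi)(\xi')^j+\Sigma_j\big),\quad2\le j\le q. \tag{20}$$
Here $\Sigma_j$ is a sum of terms $H^{(k)}(\xi)\,\xi^{(j_1)}\cdots\xi^{(j_k)}$ with $2\le k<j$, $j_i\ge1$ and $j_1+\cdots+j_k=j$. Since $\xi(1)=x^*$,
$$e_+=\frac1{(q-1)!}\int_0^1(1-\tau)^{q-1}\xi^{(q)}(\tau)\,d\tau. \tag{21}$$

Let $s_0\in D$ satisfy $W(s_0)\ne0$. Let $M$ be the $C^{q+1}$ norm of $H$ on a closed neighbourhood of the range of $x^*$. The constants in the next two lemmas depend only on $D$, $q$, the radius of that neighbourhood, and upper bounds for
$$\|[F'(x^*)]^{-1}\|,\qquad\operatorname{Lip}(x^*),\qquad M,\qquad M/|W(s_0)|,\qquad1/\operatorname{dist}(s_0,\partial D). \tag{22}$$

**Lemma 7.** *Let $y=(s-s_0)/\ell$ and $e(s)=\alpha v(y)$, with $\|v-U\|_E\le1$. If $\ell$ and $|\alpha|$ are small enough, then*
$$e_+(s)=W(s_0)\,\alpha^q\ell^2\,(Tv+\varrho)(y),\qquad\|\varrho\|_E\le C(\ell^\nu+|\alpha|).$$

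*Proof.* We regard all functions as functions of $y$. Then $\langle y\rangle\le C/\ell$ on $D$, and $\langle y\rangle\ge1/(C\ell)$ outside $D$. We write $[t]=\min(2,t)$, and claim that for $t\ge0$
$$|g|\le\langle y\rangle^{-\gamma-t}\ \text{ on }D\quad\Longrightarrow\quad\|\Gamma_\tau g\|_E\le C\ell^{[t]}. \tag{23}$$
Since $\langle y\rangle\le C/\ell$, it is enough to treat $t=2$. With $Kg=G(H'(\xi)g)$, we have
$$\Gamma_\tau=\sum_{j<N}K^jG+[F'(\xi)]^{-1}K^NG.$$
On $D$ we have $|Gg|\le\ell^2\mathcal I|g|\le C\ell^2\langle y\rangle^{-\gamma}\le C\langle y\rangle^{-\gamma-2}$. By iteration, every $K^jGg$ has norm $O(\ell^2)$ in $E$. The operator $K^NG$ is bounded from $L^1(D)$ to $C(\overline D)$, and $\|g\|_{L^1(D)}\le C\ell^{\gamma+2}$. So the last term also has norm $O(\ell^2)$ in $E$, and (23) follows.

By (20) and (23), $\|\xi'-\alpha v\|_E\le C\alpha^2$. For a term of $\Sigma_j$ we have $j-1=(k-1)+\sum_i(j_i-1)$. As $[\,\cdot\,]$ is subadditive, induction gives
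$$\|\xi^{(j)}\|_E\le C|\alpha|^j\ell^{[(j-1)\gamma]}.$$
Each term of $\Gamma_\tau\Sigma_q$ therefore has norm at most $CM|\alpha|^q\ell^b$, where
$$b=[(k-1)\gamma]+\sum_i[(j_i-1)\gamma].$$
The arguments of the brackets add up to $(q-1)\gamma>3$, and at least two of them are not smaller than $\gamma$. If none exceeds $2$, then $b>3$. Otherwise $b\ge2+[\gamma]$. In both cases $b\ge2+\nu$.

For the remaining term of $\xi^{(q)}$, we have
$$\big|H^{(q)}(\xi)(\xi')^q-q!\,W(s_0)\alpha^qv^q\big|\le CM|\alpha|^q(\ell+|\alpha|)\langle y\rangle^{1-q\gamma}.$$
Since $q\gamma-1>\gamma+2$, estimate (23) applies to this difference with $t=2$. In view of (21), it only remains to show that $\|\Gamma_\tau(v^q)-\ell^2Tv\|_E\le C\ell^{2+\nu}$.

By (13), $|G(v^q)|\le C\ell^2\langle y\rangle^{-\gamma-\nu}$. So (23) gives the required bound for
$$\Gamma_\tau(v^q)-G(v^q)=\Gamma_\tau\big(H'(\xi)G(v^q)\big).$$
The function $\ell^2Tv-G(v^q)$ is $O(\ell^2\langle y\rangle^{2-N})$ outside $D$. It is harmonic in $D$, and hence $O(\ell^N)$ there. Its norm in $E$ is thus $O(\ell^{2+\nu})$ as well. □

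**Lemma 8.** *There is $\delta>0$ with the following property. Suppose that*
$$e_0(s)=\alpha_0(U+\phi_0)\big((s-s_0)/\ell_0\big),\qquad\alpha_0\ne0,\qquad\|\phi_0\|_E+\ell_0+|\alpha_0|\le\delta.$$
*Then sequence (6) is well defined, converges to $x^*$ and collapses self-similarly.*

*Proof.* Let $\Pi$ be a bounded projection of $E$ onto $E_0$, and $A_1=(I-\Pi)A$. Since $E_0$ is invariant, $A_1^k=(I-\Pi)A^k$. By Lemma 6, $A_1$ has spectral radius less than one. We choose an equivalent norm $|\cdot|_*$ on $E$ in which $A_1$ has norm $\theta_0<1$.

Suppose that $e_n(s)=\alpha_n(U+\phi_n)((s-s_n)/\ell_n)$, with $s_n$ near $s_0$ and with $\phi_n$ and $\delta_n=\ell_n^\nu+|\alpha_n|$ small. Lemma 7 at the point $s_n$, together with (8) and (13), gives
$$e_{n+1}(s)=W(s_n)\alpha_n^q\sigma^2\ell_n^2\;\tilde v\Big(\frac{s-s_n}{\sigma\ell_n}\Big),\qquad\tilde v=U+A\phi_n+O(|\phi_n|_*^2+\delta_n)\ \text{ in }E.$$
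We write $-\Pi A\phi_n=aU+b\,y\cdot\nabla U+h\cdot\nabla U$, so that $|a|+|b|+|h|\le C|\phi_n|_*$, and define
$$(Sv)(y)=(1+a)\,v\big((1+b)y+h\big).$$
These operators are uniformly bounded on $E$. The bounds on the derivatives of $U$ give $SU=U-\Pi A\phi_n+O(|\phi_n|_*^2)$. The gradient bound in (13) gives $SA\phi_n=A\phi_n+O(|\phi_n|_*^2)$. With $\phi_{n+1}=S\tilde v-U$, the error $e_{n+1}$ therefore has the same form as $e_n$, where
$$|\phi_{n+1}|_*\le\theta_0|\phi_n|_*+C(|\phi_n|_*^2+\delta_n),$$
$$\ell_{n+1}=(1+b)\sigma\ell_n,\qquad s_{n+1}=s_n+\sigma\ell_nh,\qquad\alpha_{n+1}=\frac{W(s_n)\alpha_n^q\sigma^2\ell_n^2}{1+a}.$$

Fix $\theta$ with $\max(\theta_0,\sigma^\nu)<\theta<1$, and then a small $\beta>0$. Choose $\delta$ so that $|\phi_0|_*\le\beta$ and $\delta_0\le\beta^2$. The relations above give, by induction,
$$|\phi_n|_*\le\beta\theta^n,\qquad\delta_n\le\beta^2\theta^n,\qquad|s_n-s_0|\le C\beta\ell_0.$$
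In particular, Lemma 7 applies at every step with the same constants, and $e_n\to0$.

The corrections $a$, $b$ and $h$ at step $n$ are $O(\theta^n)$. Hence $\ell_n\sim\ell\sigma^n$ for some $\ell>0$, and $s_n\to s^*$ with $|s_n-s^*|=o(\ell_n)$ and $W(s^*)\neq0$. Replacing $(s_n,\ell_n)$ by $(s^*,\ell\sigma^n)$ changes $\phi_n$ by a term that tends to zero in $E$. This gives (19). □

We can now prove the main result. It requires neither convexity of $H$, nor stability of $x^*$, nor any symmetry of $D$.

**Theorem 9.** *Let $N$ and $q$ satisfy (7), and let $(\sigma,U)$ be the unique positive radial solution of (8), for which (15) holds. Let $D\subset\mathbb R^N$ be a smooth bounded domain, and $x^*$ a solution of (4) satisfying $(C_1)$ and $(C_2)$.*

*Then there are a non-empty open set $\mathcal V\subset C(\overline D)$ and $\bar\alpha>0$ such that method (6) converges to $x^*$ and collapses self-similarly from every starting point*
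$$x_0=x^*-\alpha v,\qquad v\in\mathcal V,\quad0<|\alpha|<\bar\alpha.$$
*Every sequence (6) that collapses self-similarly satisfies (9). If $q=2$, it also satisfies, for some $C'>0$,*
$$\frac{\|\nabla e_{n+1}\|_{L^2}}{\|\nabla e_n\|_{L^2}^2}\sim C'\sigma^{-(N-6)n/2}\to\infty. \tag{24}$$

*Proof.* Choose $s_0\in D$ with $W(s_0)\ne0$, and a small $\ell_0>0$. Restricting $U((s-s_0)/\ell_0)$ to $\overline D$ changes $U$ by $O(\ell_0^\nu)$ in $E$. For functions supported in $\overline D$, the norm of $E$ in the variable $y$ is at most $C\ell_0^{-\gamma}$ times the max-norm. So Lemma 8 applies if $\mathcal V$ is a small enough ball around this restriction and $\bar\alpha$ is small.

By (19), $\|e_n\|\sim|\alpha_n|$ and $\|e_{n+1}\|\sim C\sigma^{2n}\|e_n\|^q$. Therefore $q^{-n}\log\|e_n\|$ converges. Its limit is negative, since eventually $\|e_{n+1}\|\le\|e_n\|^q<1$. As $\sigma^{2n}=(q^n)^{-\kappa}$, we obtain (9).

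Let $q=2$ and $\ell_n=\ell\sigma^n$. Identity (10) does not need $(C_3)$, and it gives
$$\int_D|\nabla e_{n+1}|^2=\int_DW_ne_n^2e_{n+1}+\int_Dc_ne_{n+1}^2.$$
By (19) and dominated convergence, the first term on the right is asymptotic to $\alpha_{n+1}^2\ell_{n+1}^{N-2}\int U(\sigma y)^2U(y)\,dy$. The second is $O(\alpha_{n+1}^2\ell_{n+1}^N)$, because $2\gamma>N$. Thus $\|\nabla e_n\|_{L^2}\sim C|\alpha_n|\ell_n^{(N-2)/2}$, and (24) follows from (19). □

**Corollary 10.** *Consider Newton's method under $(C_1)$.*

*a) Suppose $(C_3)$. Every Newton sequence converging to $x^*$ satisfies $\|\nabla e_{n+1}\|_{L^2}=O(\|\nabla e_n\|_{L^2}^2)$ if and only if $N\le6$, that is, if and only if $F''(x^*)$ is bounded on $H_0^1(D)$.*

*b) Suppose $(C_2)$ and $N\ge7$, and take a starting point as in Theorem 9. Then no sequence (3) increasing to a zero $t^*$ of $f$, with $f''=\omega\ge0$ continuous and non-decreasing, satisfies $t^*-t_n\asymp\|e_n\|$.*

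*Proof.* Part a) follows from Theorem 2 a) and (24).

In b), if $\omega(t^*)=0$, then $f$ is affine up to $t^*$ and $\{t_n\}$ terminates, whereas $e_n\neq0$. If $\omega(t^*)>0$, Taylor's formula gives $\liminf(t^*-t_{n+1})/(t^*-t_n)^2>0$, whereas $\|e_{n+1}\|/\|e_n\|^2\to0$. □

## §5. Application to particular equations (4)

We begin with the example of [5], where $D=(0,1)$, $u=1$ and $H(x)=x^{5/2}+x^2/2$. Here $\|G\|=1/8$, $H(3/2)<4$ and $H'(3/2)<7$. The contraction principle gives a solution with $1\le x^*\le3/2$, and it is stable because $7<\pi^2$. By Theorem 2, every non-terminating Newton sequence that converges to it has errors $\rho^{2^n}(\varphi+o(1))$, and a quadratic polynomial gives an asymptotically exact sequence.

The starting points of Theorem 9 have errors that are already concentrated. We now show that the collapse also develops from the most natural starting point. Consider
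$$x(s)=u+\lambda\int_DG(s,t)H(x(t))\,dt, \tag{25}$$
where $u$ is a constant and $H$ is of class $C^{q+1}$ near $u$. For small $\lambda>0$, the implicit function theorem gives a simple solution $x^*_\lambda=u+\lambda H(u)G(1)+O(\lambda^2)$.

**Theorem 11.** *The following statements hold for all small enough $\lambda>0$.*

*a) Let $D$ be the unit ball, and suppose (7) and $H(u)H^{(q)}(u)\ne0$. Then method (6) with $x_0=u$ converges to $x^*_\lambda$ and collapses self-similarly. In particular, it satisfies (9).*

*b) Let $D$ be star-shaped, $N\ge7$, $q=2$ and $H''(u)>0$. Then every non-terminating Newton sequence converging to $x^*_\lambda$ satisfies $\|e_{n+1}\|/\|e_n\|^2\to0$.*

*Proof.* For a), we first study the limit recursion
$$V_0(s)=1-|s|^2,\qquad V_{n+1}=G(V_n^q).$$
We have $\dot R_{V_0}=-1$. Lemma 3 with $Z=1$ shows by induction that $\dot R_{V_n}\le1/m$ and
$$R_{V_{n+1}}(0)\le\frac{m+2}{qm}R_{V_n}(0).$$
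So $\ell_n=(R_{V_n}(0)/(2N))^{1/2}$ tends to zero. Put $\hat v_n(y)=V_n(\ell_ny)/V_n(0)$. These functions are convex in $z$, since the function $w$ of Lemma 3 decreases. They satisfy
$$\Big(1-\frac z{2N}\Big)_+\le\hat v_n\le\Big(1+\frac z{2Nm}\Big)^{-m}.$$
Hence they form a precompact sequence in $E$. Let $\mathcal K$ be its set of limit points.

Up to a dilation and a constant factor, $\hat v_{n+1}$ equals $(T\hat v_n-b_n)_+$, where $b_n=O(\ell_n^{N-2})$ is the value of $T\hat v_n$ on $|y|=1/\ell_n$. Thus $\hat v_{n_j}\to v$ implies $\hat v_{n_j+1}\to\mathcal Rv$. It follows that $\mathcal R(\mathcal K)=\mathcal K$, and Lemma 5 gives $\hat v_n\to U$ in $E$.

Next, we apply (20) and (21) with $\lambda H$ in place of $H$. If $\|e\|=O(\lambda)$, then $\Gamma_\tau=G+O(\lambda)$, $\xi'=e+O(\lambda\|e\|)$ and $\xi^{(j)}=O(\lambda\|e\|^j)$ for $j\ge2$. Therefore
$$e_+=\frac{\lambda H^{(q)}(u)}{q!}\Big(G(e^q)+O(\lambda\|e\|^q)\Big).$$
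Moreover, $e_0=\lambda H(u)V_0/(2N)+O(\lambda^2)$. For each fixed $n$, it follows that $e_n\to0$ and $e_n/e_n(0)\to V_n/V_n(0)$ uniformly as $\lambda\to0$.

With $s_0=0$, the quantities (22) remain bounded as $\lambda\to0$. So the number $\delta$ of Lemma 8 can be chosen independent of $\lambda$. We fix $n$ with $\|\hat v_n-U\|_E+\ell_n<\delta/2$. For small $\lambda$, the error $e_n$ then satisfies the hypothesis of Lemma 8, and a) follows.

For b), let $D$ be star-shaped with respect to the origin. Here $c=\lambda H'(x^*_\lambda)$ and $W=\lambda H''(x^*_\lambda)/2$. As $\lambda\to0$, we have $c\to0$ in $C^1(\overline D)$ and $\nabla W/W\to0$ uniformly, so $(C_3)$ holds. If (5), with $\lambda H$ in place of $H$, had a bounded solution $\varphi$, Pohozaev's identity [13] would give
$$\frac{N-2}2\int_D|\nabla\varphi|^2\le\frac12\int_D(Nc+s\cdot\nabla c)\varphi^2+\frac13\int_D(NW+s\cdot\nabla W)\varphi^3.$$
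Since $\int_DW\varphi^3=\int_D(|\nabla\varphi|^2-c\varphi^2)$, Poincaré's inequality would yield $(N-2)/2\le N/3+o(1)$, uniformly in $\varphi$. This is false for $N\ge7$ and small $\lambda$. Theorem 2 c) completes the proof. □

Bratu's equation is the case $u=0$, $H(x)=e^x$ of (25). Take the unit ball, a small $\lambda>0$ and $x_0=0$. Newton's method has a finite positive asymptotic error constant in the max-norm for $N\le5$, and it obeys (9) for $N\ge7$. By (15), its exponent satisfies
$$\log_2\frac{2(N-2)}{N+2}\le\kappa\le\log_2\frac{2N}{N+2},$$
so that $\kappa\to1$ as $N\to\infty$. In three dimensions, the method of order six obeys (9) with $5/18\le\sigma^2\le5/6$.
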